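\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\low}{low}
\DeclareMathOperator{\up}{up}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title[Conditioning of joint eigen-decomposition]{On the conditioning of joint eigen-decomposition under random perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An approximate joint diagonalizer of $K$ matrices of size $n\times n$ is usually sought by minimizing the off-diagonal energy over all similarity transformations. For randomly perturbed data an invertible minimizer is known to exist with probability one, and we ask how close to rank-deficient it can be. Our main result is an example. For $K\geq 3$ and $n\geq 9K^2/2$ we construct real symmetric matrices such that, when almost any noise is added at a level $\sigma\to0$, every global minimizer has condition number at least of order $\sigma^{-\lfloor\log_K(2n/9)\rfloor}$, however its columns are scaled. Hence there is no bound polynomial in $n/\sigma$, in contrast to what holds for the eigenvectors of a single matrix. We also prove the upper bound $O(\sigma^{-\lceil\log_K 2n\rceil})$ for any $K\geq2$ matrices and almost any noise, so the exponent in the example is within $3$ of the worst possible. Both results hold over $\R$ and $\C$, and also when data and noise are self-adjoint. The lower bound rests on a sharp inequality for the triangular part of a normal matrix.
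\end{abstract}

\maketitle

\section{Introduction}

Let $\F$ be $\R$ or $\C$, write $\M(n,\F)$ for the $n\times n$ matrices over $\F$, and consider a tuple $\cA=(A_1,\ldots,A_K)$ of such matrices. Joint eigen-decomposition asks for a basis in which all the $A_k$ are as close to diagonal as possible. It is used, for example, in tensor decomposition \cite{LA} and in multidimensional frequency estimation \cite{AC}. The standard approach is to minimize
\begin{equation}\label{functional}
f_\cA(Q)=\frac12\sum_{k=1}^K\|J\diamond(Q^{-1}A_kQ)\|^2,\qquad Q\in GL(n,\F),
\end{equation}
where the norm is the Frobenius norm and $J\diamond B$ denotes $B$ with its diagonal set to zero.

Troedsson, Falkowski, Lidgren, Wendt and Carlsson \cite{TFLWC} proved that $f_\cA$ tends to infinity at every nonzero rank-deficient matrix exactly when the $A_k$ have no common nontrivial invariant subspace. They also showed that, for $K\geq 2$, this holds with probability one under any absolutely continuous distribution. An arbitrarily small random perturbation $\cA+\sigma\cE$ thus makes the problem well posed, in the sense that it has an invertible minimizer. This fact underlies the descent methods of \cite{TCW}, and it has been extended to other cost functions in \cite{FL}. These results are qualitative, and do not say how far from rank-deficient the minimizer is.

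For a single complex matrix there is a quantitative theory. The minimizers are then eigenvector matrices, and Banks, Kulkarni, Mukherjee and Srivastava \cite[Theorem 1.5]{BKMS} showed that a normalized complex Gaussian perturbation of size $\sigma$ brings the eigenvalue condition numbers of any contraction down to $O(n/\sigma)$, with probability close to one. This settled a conjecture of Davies \cite{Davies}; see \cite{JSS} for real perturbations. One may hope to improve the result of \cite{TFLWC} in the same way, to a bound polynomial in $n/\sigma$.

We show that this is impossible for every $K\geq3$, and we determine the correct exponent up to an additive constant. First, for $n\geq 9K^2/2$ we give a tuple for which, with probability one, all global minimizers of $f_{\cA+\sigma\cE}$ have condition number at least of order $\sigma^{-\lfloor\log_K(2n/9)\rfloor}$ as $\sigma\to0$. Second, for every tuple with $K\geq2$ the condition number is $O(\sigma^{-\lceil\log_K2n\rceil})$ with probability one. For $K\geq 3$ the worst-case exponent is therefore $\log_Kn+O(1)$. In both statements $n$ is fixed while $\sigma\to 0$, and the constants depend on $\cA$ and $\cE$. The tuple in our example is not jointly diagonalizable, and we have no corresponding lower bound for $K=2$.

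Section \ref{sec2} contains the example and the proof of the main theorem. That proof needs the exact constant in an inequality for normal matrices, which we obtain in Section \ref{sec3}. The upper bound is proved in Section \ref{sec4}, and Section \ref{sec5} carries both results over to self-adjoint data.

\section{Minimizers near rank-deficient points}\label{sec2}

We write $\kappa(Q)$ for the ratio between the largest and the smallest singular value of $Q$. Since $\kappa(Q)$ may be large merely because the columns have different lengths, we state the lower bound for
$$\kappa_*(Q)=\max_i\|Qe_i\|\,\|e_i^*Q^{-1}\|\leq\kappa(Q).$$
This quantity is unaffected by scaling of the columns. Its reciprocal is the sine of the smallest angle between a column and the span of the others, and for an eigenvector matrix it is the largest eigenvalue condition number. Put
$$S_1=\begin{pmatrix}0&0&0\\0&0&1\\0&1&0\end{pmatrix},\qquad
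S_2=\begin{pmatrix}0&0&1\\0&0&0\\1&0&0\end{pmatrix},\qquad
S_3=\begin{pmatrix}0&1&0\\1&0&0\\0&0&0\end{pmatrix},$$
and for $\tau>0$ define a $K$-tuple of $n\times n$ matrices by
$$\cA_\tau=\big(S_1\oplus0,\;S_2\oplus0,\;\tau(I+S_3)\oplus0,\;0,\ldots,0\big).$$
``Almost every'' always refers to Lebesgue measure.

\begin{theorem}\label{main}
Let $K\geq3$, $L\geq2$ and $n\geq3(1+K+\cdots+K^L)$. For every sufficiently small $\tau>0$ there is a $\delta>0$ with the following property. For almost every $\cE\in\M(n,\F)^K$ there are $c,\sigma_0>0$ such that, whenever $0<\sigma<\sigma_0$ and $\cA=\cA_\tau+\sigma\cE$,
$$f_\cA(Q)\leq\inf f_\cA+\delta\qquad\Longrightarrow\qquad\kappa_*(Q)\geq c\,\sigma^{-L}.$$
In particular, this lower bound holds for every global minimizer.
\end{theorem}

The mechanism is as follows. The $S_k$ are compressions of commuting $4\times4$ matrices, so it pays to borrow a fourth dimension from the common kernel of $\cA_\tau$. (This use of a dilation is modelled on Naimark's construction in the theory of quantum measurements.) The term $I$ in the third matrix asks the borrowed dimension to carry a nonzero eigenvalue, whereas the kernel can only supply nilpotent matrices. A long Jordan block imitates a nonzero eigenvalue better than a short one, and the minimizer builds such a block by amplifying the noise, at the price of a factor $\sigma^{-1}$ for each step.

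We need two tools. The first is the consequence of Ger\v{s}gorin's theorem given in \cite[Lemma 2.2]{TFLWC}: if $B\in\M(n,\C)$ has spectral radius $\rho(B)$, then
\begin{equation}\label{gersh}
\|B\|\leq\sqrt n\,\big(\rho(B)+2n\|J\diamond B\|\big).
\end{equation}
The second measures how well a nilpotent matrix can imitate an eigenvalue. Let $Z=(Z_{ab})$ be an operator on a finite-dimensional complex Hilbert space, written in blocks with respect to an ordered orthogonal decomposition $W_1\oplus\cdots\oplus W_r$, where we allow $W_a=\{0\}$. We put
$$\low(Z)=\sum_{a\geq b}\|Z_{ab}\|^2,\qquad\up(Z)=\sum_{a<b}\|Z_{ab}\|^2.$$
If $Z$ is normal then $\|Z^*v\|=\|Zv\|$ for all $v$, and hence
\begin{equation}\label{flux}
\sum_b\|Z_{ab}\|^2=\sum_b\|Z_{ba}\|^2\qquad\text{for every }a.
\end{equation}
Finally, let
$$h_L(\C)=1+\frac12+\cdots+\frac1L,\qquad h_L(\R)=2-\frac1L.$$

\begin{proposition}\label{normal}
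Let $Z$ be normal, and let $x$ be a unit vector that has nonzero components in at most $L$ of the spaces $W_a$. Then
$$|x^*Zx|^2\leq h_L(\C)\low(Z),$$
and if $Z$ is self-adjoint the same holds with $h_L(\R)$. Both constants are attained. More precisely, for $x=L^{-1/2}(1,\ldots,1)^T$ there is a normal $L\times L$ matrix $Z$ with positive entries, symmetric if $\F=\R$, such that $Zx=x$ and $\low(Z)=1/h_L(\F)$ with respect to the coordinate axes.
\end{proposition}

The proof is given in the next section. From now on we write $h_L=h_L(\F)$ and
\begin{equation}\label{beta}
\beta_L=\frac23+\min_{t\in\C}\Big(3|t-1|^2+\frac{|t|^2}{h_L}\Big)=\frac23+\frac3{1+3h_L}.
\end{equation}
The minimum is attained at a positive $t$. The sequence $\beta_L$ is strictly decreasing, and $\beta_2=40/33<4/3$. We first show what can be gained by amplifying the noise.

\begin{lemma}\label{upper}
Let $K,L,n$ be as in Theorem \ref{main} and let $\tau>0$. For almost every $\cE$,
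$$\limsup_{\sigma\to0}\ \inf_Q\,2f_{\cA_\tau+\sigma\cE}(Q)\leq\frac43+\tau^2\beta_L.$$
\end{lemma}

\begin{proof}
We construct a tuple $\cB$ that lies close to a commuting normal tuple, and then show that $\cB$ is a limit of tuples similar to $\cA_\tau+\sigma\cE$.

Take $Z$ and $x$ from the last part of Proposition \ref{normal}, let $t$ be the minimizer in \eqref{beta}, and let $N$ be the strictly upper triangular part of $tZ$. The superdiagonal entries of $N$ and the last entry of $x$ are nonzero, so $x,Nx,\ldots,N^{L-1}x$ is a basis of $\F^L$. On $\F^3\oplus\F^L$ set
$$B_k=\begin{pmatrix}S_k&0\\ \frac23xe_k^T&0\end{pmatrix}\quad(k=1,2),\qquad
B_3=\tau\begin{pmatrix}I+S_3&0\\ \frac23xe_3^T&N\end{pmatrix},$$
and
$$\widetilde S_k=\begin{pmatrix}S_k&e_kx^T\\ xe_k^T&0\end{pmatrix}\quad(k=1,2,3).$$
The $\widetilde S_k$ act on $e_1,e_2,e_3,x$ as the three double transpositions and vanish on the orthogonal complement, so they commute. The normal matrix $I\oplus Z$ fixes these four vectors. Hence
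$$D_1=\tfrac23\widetilde S_1,\qquad D_2=\tfrac23\widetilde S_2,\qquad D_3=\tau\big(\tfrac23\widetilde S_3+t(I\oplus Z)\big)$$
are commuting normal matrices, symmetric if $\F=\R$. We have $\|B_k-D_k\|^2=\frac29+\frac49=\frac23$ for $k=1,2$, and
$$\|B_3-D_3\|^2=\tau^2\Big(\frac29+3(1-t)^2+\frac49+\frac{t^2}{h_L}\Big)=\tau^2\beta_L.$$
Pad all these matrices with zeros to size $n$, and put $B_k=0$ for $k>3$. If $U$ is a unitary matrix over $\F$ that diagonalizes the $D_k$, then $2f_\cB(U)\leq\frac43+\tau^2\beta_L$. By continuity, it remains only to obtain $\cB$ as a limit.

Write $E_k=\left(\begin{smallmatrix}*&*\\F_k&G_k\end{smallmatrix}\right)$ with respect to $\F^3\oplus\F^{n-3}$. For a word $w$ in the letters $1,\ldots,K$, let $|w|$ be its length and $w(G)$ the corresponding product of the $G_k$. We claim that for almost every $\cE$ the vectors
\begin{equation}\label{indep}
w(G)F_ke_i,\qquad |w|\leq L-1,\quad1\leq k\leq K,\quad1\leq i\leq3,
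\end{equation}
are linearly independent. Their Gram determinant is a real polynomial in $\cE$, so one example suffices. By the assumption on $n$ we can label distinct standard basis vectors by the pairs $(w,i)$ with $|w|\leq L$ and $i\leq3$, the empty word giving $e_1,e_2,e_3$. Let $R_k$ send $(w,i)$ to $(kw,i)$ when $|w|<L$, and all other basis vectors to zero. For $E_k=R_k+R_k^T$, the vector \eqref{indep} equals $(wk,i)$ plus vectors with shorter labels, which proves the claim.

Fix an $\cE$ for which the vectors \eqref{indep} are independent. Choose a basis $y_1,\ldots,y_{3K}$ of the span of the $F_ke_i$ such that the $y_1$-coordinate of $F_ke_i$ equals $x^TB_ke_i$ for all $k$ and $i\leq 3$. This is possible because these numbers define a nonzero linear functional on the span. The vectors $e_1,e_2,e_3$ and $w(G)y_s$, $|w|\leq L-1$, are independent, and we extend them to a basis of $\F^n$. Assign depth $0$ to $e_1,e_2,e_3$, depth $|w|+1$ to $w(G)y_s$, and depth $L$ to the added vectors. Put $z_j=G_3^{j-1}y_1$ and $\nu(z_j)=j$ for $1\leq j\leq L$. For every other basis vector $u$, of depth $j$ say, put $\nu(u)=\theta j$, where $\theta=1-\frac1{2L}$.

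We now express $\cA_\tau+\sigma\cE$ in the basis $\sigma^{\nu(u)}u$. The matrices of $\cA_\tau$ do not change. The entry of $\sigma E_k$ in row $u'$ and column $u$ is the $u'$-coordinate of $E_ku$ multiplied by
$$\sigma^{1+\nu(u)-\nu(u')}.$$
The exponent is at least $1$ if $u'$ has depth $0$, and at least $1+\theta L-L=\frac12$ if $u$ has depth $L$. In the remaining cases $u$ has depth $j<L$, and the coordinate vanishes unless $u'$ has depth $j+1$. The exponent is then at least $1-\theta>0$, unless $u'=z_{j+1}$. The $z_1$-coordinate of $E_ke_i$, $i\leq3$, is $x^TB_ke_i$, and here the exponent is $0$. For $j\geq1$, the $z_{j+1}$-coordinate of $E_ku$ vanishes except when $k=3$ and $u=z_j$, in which case it is $1$ and the exponent is again $0$.

The tuple therefore converges as $\sigma\to0$. Its limit is $\cB$, written in a basis where $z_j$ corresponds to $(\tau N)^{j-1}x$.
\end{proof}

Next we show that this value is out of reach for better conditioned matrices. Let $\cS=(S_1,S_2,I+S_3)$. Let $\cI$ be the ideal of complex polynomials $p$ in three non-commuting variables such that $p(0)=0$ and $p(\cS)=0$, and let $\cI^L$ be the span of all products of $L$ elements of $\cI$. We denote by $\cC_L$ the set of triples $\cB\in\M(n,\F)^3$ such that
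\begin{enumerate}
\item[(i)] $\tr p(\cB)=\tr p(\cS)$ for all polynomials $p$ with $p(0)=0$;
\item[(ii)] $p(\cB)$ has zero diagonal for all $p\in\cI^L$.
\end{enumerate}
This set is closed and contains $\cS\oplus0$. We also put
$$\Phi_\tau(\cB)=\|J\diamond B_1\|^2+\|J\diamond B_2\|^2+\tau^2\|J\diamond B_3\|^2.$$

\begin{lemma}\label{rigid}
Let $L\geq2$ and $\cB\in\cC_L$. Then $\Phi_0(\cB)\geq\frac43$. If equality holds, then $\|J\diamond B_3\|^2>\beta_L$.
\end{lemma}

\begin{proof}
We let $\cB$ act on $\C^n$ also when $\F=\R$. With $\epsilon=e^{i\pi/4}$, put
$$B_+=\frac{\epsilon B_1+\bar\epsilon B_2}{\sqrt2},\qquad B_-=\frac{\bar\epsilon B_1+\epsilon B_2}{\sqrt2},$$
so that $\Phi_0(\cB)=\|J\diamond B_+\|^2+\|J\diamond B_-\|^2$. The same combinations of $S_1,S_2$ are $T$ and $T^*$, where $T=ve_3^T+e_3v^T$ and $v=(\bar\epsilon e_1+\epsilon e_2)/\sqrt2$. In the orthonormal basis $v,e_3,\bar v$, the matrix $T$ is the nilpotent Jordan block of size three. Moreover $S_3=T^2+T^{*2}$.

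\smallskip
\emph{Step 1: a block triangular form.} Let $\cN=\{p(\cB):p\in\cI\}$. By (i), all powers of an element of $\cN$ have trace zero. Thus $\cN$ is an algebra of nilpotent matrices, so it is triangularizable and $\cN^n=0$ (see \cite{RR}). Call a chain $0=M_0\subseteq\cdots\subseteq M_r=\C^n$ of $\cB$-invariant subspaces \emph{admissible} if $\cN M_j\subseteq M_{j-1}$ for all $j$. The spaces $\cN^j\C^n$ form one such chain.

Fix any admissible chain, and call $H_j=M_j\ominus M_{j-1}$ its layers. The compression of $\cB$ to a layer is annihilated by $\cI$. Products of $T$ and $T^*$ span $\M(3,\C)$, so the quotient of the polynomial algebra by $\cI$ is $\M(3,\C)\oplus\C$. Each compression is therefore similar to a direct sum of copies of $\cS$ and of the zero triple. Since $\tr B_1^2=\tr S_1^2\neq0$, there is exactly one copy of $\cS$ in total, acting on a subspace $V$ of some layer $H_s$. Put $W_s=H_s\ominus V$, and $W_j=H_j$ for $j\neq s$. With respect to
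\begin{equation}\label{order}
W_1,\ldots,W_{s-1},V,W_s,\ldots,W_r,
\end{equation}
the triple $\cB$ is block upper triangular. Its diagonal blocks vanish, except for the block $R\cS R^{-1}$ on $V$, where $R:\C^3\to V$ is some isomorphism.

Let $B$ be one of $B_+,B_-,B_3$. Let $P$ be its diagonal block on $V$, let $\Lambda=B-J\diamond B$, and let $\Lambda^\perp$ be the compression of $\Lambda$ to $V^\perp$. These will carry the same subscript as $B$. The matrix $\Lambda$ is diagonal and hence normal. By \eqref{flux}, the norm of its strictly lower block triangular part does not change when the first space in \eqref{order} is moved to the end. Doing this $s-1$ times, we obtain
\begin{equation}\label{split}
\|J\diamond B\|^2=\|B-\Lambda\|^2=\big\|\Lambda|_V-P\big\|^2+\low(\Lambda^\perp)+\up(B-\Lambda).
\end{equation}
Here $\Lambda|_V-P$ is a map $V\to\C^n$, the term $\up$ refers to the order \eqref{order}, and the term $\low$ refers to the order $W_s,\ldots,W_r,W_1,\ldots,W_{s-1}$.

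\smallskip
\emph{Step 2: the bound $4/3$.} We adapt L\'aszl\'o's lower bound for the distance to the normal matrices \cite{Laszlo}. Let $B=B_\pm$. Then $P$ is nilpotent, so it is strictly upper triangular in some orthonormal basis $v_1,v_2,v_3$ of $V$. For any such basis, with $\mu_{ab}=v_a^*\Lambda v_b$, normality gives
\begin{align*}
\big\|\Lambda|_V\big\|^2&=\|\Lambda^*v_1\|^2+\tfrac12\|\Lambda v_2\|^2+\tfrac12\|\Lambda^*v_2\|^2+\|\Lambda v_3\|^2\\
&\geq\big(|\mu_{12}|^2+|\mu_{13}|^2\big)+\tfrac12|\mu_{12}|^2+\tfrac12|\mu_{23}|^2+\big(|\mu_{13}|^2+|\mu_{23}|^2\big).
\end{align*}
Consequently
\begin{equation}\label{third}
\big\|\Lambda|_V-P\big\|^2\geq\frac13\|P\|^2+\frac32\sum_{a<b}\Big|\mu_{ab}-\frac23P_{ab}\Big|^2\geq\frac13\|P\|^2,
\end{equation}
and equality throughout forces
\begin{equation}\label{eqcase}
\Lambda^*v_1=\tfrac23P^*v_1,\qquad\Lambda v_2=\tfrac23Pv_2,\qquad\Lambda^*v_2=\tfrac23P^*v_2.
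\end{equation}
Since $\tr(P_+P_-)=\tr(TT^*)=2$, we conclude from \eqref{split} and \eqref{third} that
$$\Phi_0(\cB)\geq\frac13\big(\|P_+\|^2+\|P_-\|^2\big)=\frac43+\frac13\|P_+-P_-^*\|^2\geq\frac43.$$

\smallskip
\emph{Step 3: the case of equality.} Assume from now on that $\Phi_0(\cB)=\frac43$. Then $P_-=P_+^*$, so $R^*R$ commutes with $T$ and $T^*$ and is scalar. We may thus take $R$ to be an isometry. Let $v_1,v_2,v_3$ be the images of $v,e_3,\bar v$. Applying \eqref{eqcase} to $B_+$ in this basis, and to $B_-$ in the reversed basis, gives
$$\Lambda_+^*v_1=\tfrac23v_2,\qquad\Lambda_+v_2=\tfrac23v_1,\qquad\Lambda_+^*v_2=\Lambda_-v_2=\tfrac23v_3.$$
Let $\Gamma\subseteq\{1,\ldots,n\}$ be the support of $v_2$, and $\C^\Gamma$ the corresponding coordinate subspace. Since $\Lambda_\pm$ are diagonal, these identities show that $V\subseteq\C^\Gamma$, that $\Lambda_-=\Lambda_+^*$ on $\C^\Gamma$, and that the restriction $\Omega$ of $\frac32\Lambda_+$ to $\C^\Gamma$ is unitary, with $\Omega v_3=v_2$ and $\Omega v_2=v_1$.

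Put $X=\C^\Gamma\ominus V$. The decomposition $V^\perp=X\oplus(\C^\Gamma)^\perp$ reduces each $\Lambda^\perp$. By \eqref{split} we have $\low(\Lambda_\pm^\perp)=0$, so every linear combination of $\Lambda_+^\perp$ and $\Lambda_-^\perp$ is nilpotent. On $(\C^\Gamma)^\perp$ this gives $\Lambda_+=0$. Hence
\begin{equation}\label{Gamma}
\Gamma=\{i:(B_+)_{ii}\neq0\},
\end{equation}
which does not depend on the chain. On $X$ it shows that the compression of $\Omega$ has nilpotent real and imaginary parts, and therefore vanishes. So $\Omega X$ lies in $V$. It is also orthogonal to $\Omega v_2=v_1$ and $\Omega v_3=v_2$, whence $\dim X\leq1$.

Thus $m=|\Gamma|$ equals $3$ or $4$, and for some unimodular $\zeta$ the operator $\Omega$ acts by
$$v_3\mapsto v_2\mapsto v_1\mapsto\zeta v_3\qquad\text{or}\qquad x\mapsto v_3\mapsto v_2\mapsto v_1\mapsto\zeta x,$$
respectively, where $x$ is a unit vector spanning $X$. In both cases the diagonal entries $\omega_i$, $i\in\Gamma$, of $\Omega$ are the $m$ distinct $m$th roots of $\zeta$. Moreover, for $i\in\Gamma$ the $i$th coordinates of the $m$ orthonormal vectors in the cycle have the same modulus, which must be $m^{-1/2}$.

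\smallskip
\emph{Step 4: the third matrix.} We have $P_3=I+v_1v_3^*+v_3v_1^*$. With $d_i=(B_3)_{ii}-1$ and $c_i=\operatorname{Re}\omega_i^2$,
\begin{align*}
\big\|\Lambda_3|_V-P_3\big\|^2&=\frac1m\sum_{i\in\Gamma}\big(|d_i-\bar\omega_i^2|^2+|d_i|^2+|d_i-\omega_i^2|^2\big)\\
&=\frac1m\sum_{i\in\Gamma}\Big(2-\frac43c_i^2+3\Big|d_i-\frac23c_i\Big|^2\Big).
\end{align*}
If $m=3$, the mean of $c_i^2$ is $\frac12$. Then \eqref{split} gives $\|J\diamond B_3\|^2\geq\frac43>\beta_L$, as required. If $m=4$, the mean of $c_i$ is zero and the mean of $d_i$ is $t-1$, where $t=x^*\Lambda_3x$. Since $c_i^2\leq1$, we get
\begin{equation}\label{four}
\|J\diamond B_3\|^2\geq\frac23+3|t-1|^2+\low(\Lambda_3^\perp).
\end{equation}
Here $\Lambda_3^\perp$ is the direct sum of the scalar $t$ on $X$ and a diagonal matrix. It is therefore normal, and self-adjoint if $\F=\R$.

\smallskip
\emph{Step 5: the choice of chain.} Let $m=4$. By \eqref{Gamma} we may fix $i\in\Gamma$ before choosing the chain. Let $M$ be the smallest $\cB$-invariant subspace containing $e_i$, and use the admissible chain
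$$0\subseteq\cdots\subseteq\cN^2M\subseteq\cN M\subseteq M\subseteq\cdots\subseteq M+\cN^2\C^n\subseteq M+\cN\C^n\subseteq\C^n.$$
Since $\cI^L$ is an ideal, $\cN^LM=\{p(\cB)e_i:p\in\cI^L\}$, and by (ii) this space is orthogonal to $e_i$. So $e_i$ lies in $M\ominus\cN^LM$, and has nonzero components in at most $L$ layers. One of these is $H_s$, because $e_i$ is not orthogonal to $V$. The projection of $e_i$ onto $V^\perp$ is a nonzero multiple of $x$. Hence $x$ has nonzero components in at most $L-1$ of the spaces $W_j$, $j\neq s$.

The component $x_s$ of $x$ in $W_s$ is zero. Indeed, $\up(B_+-\Lambda_+)=0$ by \eqref{split}, so the compression of $B_+$ to $H_s=V\oplus W_s$ is
$$\begin{pmatrix}P_+&\frac23v_3x_s^*\\0&0\end{pmatrix}.$$
Its cube is $\frac23v_1x_s^*$. This must vanish, since $T^3=0$ and $\cI$ annihilates the layer.

Proposition \ref{normal} now gives $\low(\Lambda_3^\perp)\geq|t|^2/h_{L-1}$. By \eqref{four} and \eqref{beta}, we obtain $\|J\diamond B_3\|^2\geq\beta_{L-1}>\beta_L$.
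\end{proof}

The theorem follows by comparing the two lemmas.

\begin{proof}[Proof of Theorem \ref{main}]
Condition (i) determines the eigenvalues of each $B_k$. By \eqref{gersh}, the function $\Phi_\tau$ therefore attains a minimum $m_\tau$ on $\cC_L$ for each $\tau>0$. We claim that
\begin{equation}\label{gap}
m_\tau>\frac43+\tau^2\beta_L
\end{equation}
for all small $\tau$. Suppose that this fails along a sequence $\tau\to0$. Since $\Phi_0\geq\frac43$ on $\cC_L$, the corresponding minimizers satisfy $\|J\diamond B_3\|^2\leq\beta_L$. They are then bounded by \eqref{gersh}. A limit point belongs to $\cC_L$ and has $\Phi_0=\frac43$ and $\|J\diamond B_3\|^2\leq\beta_L$, contrary to Lemma \ref{rigid}.

Fix $\tau$ satisfying \eqref{gap}, put $\delta=\frac14(m_\tau-\frac43-\tau^2\beta_L)$, and let $\cE$ be as in Lemma \ref{upper}. If the conclusion of the theorem fails, there are $\sigma_j\to0$ and matrices $Q_j$ that minimize $f_{\cA_\tau+\sigma_j\cE}$ to within $\delta$ and satisfy $\sigma_j^L\kappa_*(Q_j)\to0$. Let $\cS_j$ consist of the first three matrices of $\cA_\tau+\sigma_j\cE$, with the third divided by $\tau$, and put $\cB_j=Q_j^{-1}\cS_jQ_j$. Then $\cS_j=(\cS\oplus0)+O(\sigma_j)$, and Lemma \ref{upper} gives
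$$\limsup_{j\to\infty}\Phi_\tau(\cB_j)\leq\frac43+\tau^2\beta_L+2\delta<m_\tau.$$
By \eqref{gersh}, a subsequence of $\cB_j$ converges to a triple $\cB$ with $\Phi_\tau(\cB)<m_\tau$. Traces are invariant under similarity, so $\cB$ satisfies (i). Every element of $\cI$ vanishes at $\cS\oplus0$. For $p\in\cI^L$ we therefore have $\|p(\cS_j)\|=O(\sigma_j^L)$, and hence
$$|p(\cB_j)_{ii}|=|e_i^*Q_j^{-1}p(\cS_j)Q_je_i|\leq\kappa_*(Q_j)\,\|p(\cS_j)\|\longrightarrow0.$$
So $\cB$ also satisfies (ii) and belongs to $\cC_L$, which contradicts the definition of $m_\tau$.
\end{proof}

\section{The triangular part of a normal matrix}\label{sec3}

Identity \eqref{flux} is the usual means of comparing the two triangular parts of a normal matrix, see \cite{Laszlo,Sun}. With $L$ blocks it gives $\|Z\|^2\leq L\low(Z)$. Proposition \ref{normal} says that the best constant drops from $L$ to the harmonic number when the Frobenius norm on the left is replaced by the spectral norm. The exact value matters to us, since Theorem \ref{main} depends on the small difference between $h_{L-1}$ and $h_L$.

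\begin{proof}[Proof of Proposition \ref{normal}]
Let $p_a$ be the squared norm of the component of $x$ in $W_a$. Suppose that $\low(Z)=\sum_{a,b}w_{ab}\|Z_{ab}\|^2$, where the weights are nonnegative, and positive whenever $p_ap_b>0$. Then the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
|x^*Zx|^2\leq\Big(\sum_{a,b}\sqrt{p_ap_b}\,\|Z_{ab}\|\Big)^2\leq\low(Z)\sum_{p_ap_b>0}\frac{p_ap_b}{w_{ab}}.
\end{equation}
For self-adjoint $Z$ we take $w_{aa}=1$, and $w_{ab}=\frac12$ for $a\neq b$. The last sum is then $2-\sum_ap_a^2\leq2-1/L$.

For normal $Z$, put $g_a=p_1+\cdots+p_{a-1}+\frac12p_a$. By \eqref{flux} we have $\sum_{a,b}(g_b-g_a)\|Z_{ab}\|^2=0$, so we may take
$$w_{ab}=g_b-g_a\quad(a<b),\qquad w_{ab}=1+g_b-g_a\quad(a\geq b).$$
These weights satisfy $w_{ab}\geq\frac12(p_a+p_b)$. After the indices with $p_a=0$ are discarded, the last sum in \eqref{cs} is the one in Lemma \ref{harmonic} below, and it is at most $h_L(\C)$.

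We turn to the extremal matrices. For $\F=\R$, let $Y$ have ones on the diagonal and twos elsewhere. For $\F=\C$, let $Y$ be the circulant matrix with $Y_{ab}=L/j$, where $j\in\{1,\ldots,L\}$ and $j\equiv b-a$ modulo $L$; the value $L/j$ then occurs $j$ times on or below the diagonal. In both cases $Yx=Lh_Lx$ and $\low(Y)=L^2h_L$, so $Z=Y/(Lh_L)$ has the required properties.
\end{proof}

\begin{lemma}\label{harmonic}
Let $p_1,\ldots,p_L$ be positive numbers with sum one, indexed modulo $L$, and put $d_{aj}=\frac12p_a+p_{a+1}+\cdots+p_{a+j-1}+\frac12p_{a+j}$. Then
\begin{equation}\label{cyclic}
\sum_{j=1}^L\sum_{a=1}^L\frac{p_ap_{a+j}}{d_{aj}}\leq1+\frac12+\cdots+\frac1L.
\end{equation}
\end{lemma}

\begin{proof}
Equality holds for the uniform vector $p_a=1/L$, so we must show that this vector maximizes the left side. We may assume that $L\geq2$. We compare the sum with an integral and control the error by the entropy of $p$. Put
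$$\Delta=\log L+\sum_ap_a\log p_a\geq0,\qquad\eta(t)=-t\log t-(1-t)\log(1-t).$$
We use the standard bounds (see \cite{Topsoe})
\begin{equation}\label{entropy}
4t(1-t)\leq\frac{\eta(t)}{\log2}\leq2\sqrt{t(1-t)},\qquad0<t<1.
\end{equation}

For $1\leq j\leq L-1$, let
$$I_{aj}=\int_{-p_a/2}^{p_a/2}\int_{-p_{a+j}/2}^{p_{a+j}/2}\frac{dt\,ds}{d_{aj}+s+t},\qquad
\varepsilon_j=\sum_a\Big(I_{aj}-\frac{p_ap_{a+j}}{d_{aj}}\Big),$$
and let $\varepsilon_j^0$ be the value of $\varepsilon_j$ at the uniform vector. After translation of the variables, the domains of integration fit together to give
$$\sum_{j=1}^{L-1}I_{aj}=\int_0^{p_a}\int_0^{1-p_a}\frac{dt\,ds}{s+t}=\eta(p_a).$$
Since $d_{aL}=1$, the left side of \eqref{cyclic} equals
\begin{equation}\label{rewritten}
\sum_a\big(p_a^2+\eta(p_a)\big)-\sum_{j=1}^{L-1}\varepsilon_j.
\end{equation}

Fix $j$, and write $q_a=p_a+p_{a+j}$ and $t_a=p_a/q_a$. As $\sum_aq_a=2$, convexity of $q\log q$ yields
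\begin{equation}\label{js}
\sum_aq_a\eta(t_a)=\sum_aq_a\log q_a-2\sum_ap_a\log p_a\geq2\log2-2\Delta.
\end{equation}
For $j=1$ we have $I_{a1}=q_a\eta(t_a)$ and $p_ap_{a+1}/d_{a1}=2q_at_a(1-t_a)$. In particular $\varepsilon_1^0=2\log2-1$. The first inequality in \eqref{entropy}, together with \eqref{js}, gives
\begin{equation}\label{err1}
\varepsilon_1\geq\Big(1-\frac1{2\log2}\Big)(2\log2-2\Delta)=\varepsilon_1^0-(2\log2-1)\frac\Delta{\log2}.
\end{equation}

For $j\geq2$, abbreviate $y=p_a$, $z=p_{a+j}$ and $d=d_{aj}>\frac12(y+z)$. Expanding the integrand in a geometric series, we get
$$I_{aj}-\frac{yz}d=\sum_{k\geq1}\frac{yz}{d^{2k+1}}\int_{-1/2}^{1/2}\int_{-1/2}^{1/2}(ys+zt)^{2k}\,dt\,ds.$$
Each integral is a symmetric homogeneous polynomial in $y,z$ with nonnegative coefficients. By the inequality of arithmetic and geometric means, it does not increase when both $y$ and $z$ are replaced by $\sqrt{yz}$. After this replacement the expression equals $d\,\Psi(\sqrt{yz}/d)$, where
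$$\Psi(u)=(1+u)\log(1+u)+(1-u)\log(1-u)-u^2.$$
The function $\Psi$ is increasing and convex on $[0,1)$, and its tangent at $1/j$ gives
$$I_{aj}-\frac{yz}d\geq d\,\Psi(1/j)+\Psi'(1/j)\big(\sqrt{yz}-d/j\big).$$
We sum this over $a$. Here $\sum_ad_{aj}=j$ and $j\Psi(1/j)=\varepsilon_j^0$, while the second inequality in \eqref{entropy} and \eqref{js} give $\sum_a\sqrt{p_ap_{a+j}}\geq1-\Delta/\log2$. Thus
\begin{equation}\label{errj}
\varepsilon_j\geq\varepsilon_j^0-\Psi'(1/j)\frac\Delta{\log2}.
\end{equation}

With $\gamma$ denoting Euler's constant,
$$\sum_{j\geq2}\Psi'(1/j)=\sum_{j\geq2}\Big(\log\frac{j+1}{j-1}-\frac2j\Big)=2-2\gamma-\log2.$$
Since $(1-2\gamma+\log2)/\log2=0.777\ldots<\frac45$, the estimates \eqref{err1} and \eqref{errj} add up to $\sum_j\varepsilon_j\geq\sum_j\varepsilon_j^0-\frac45\Delta$. Hence \eqref{rewritten} is at most
$$\sum_a\psi(p_a)+\frac45\log L-\sum_{j=1}^{L-1}\varepsilon_j^0,\qquad\psi(t)=t^2-(1-t)\log(1-t)-\frac15t\log t,$$
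with equality at the uniform vector. Finally,
$$\psi''(t)=2-\frac1{1-t}-\frac1{5t}\leq2-\big(1+5^{-1/2}\big)^2<0,$$
so this upper bound is largest at the uniform vector.
\end{proof}

\section{The exponent is at most logarithmic with probability one}\label{sec4}

We now show that no tuple behaves much worse than $\cA_\tau$.

\begin{theorem}\label{ub}
Let $K,n\geq2$, $\ell=\lceil\log_K2n\rceil$ and $\cA\in\M(n,\F)^K$. For almost every $\cE\in\M(n,\F)^K$ there are $C,\sigma_0>0$ such that, for $0<\sigma<\sigma_0$,
$$f_{\cA+\sigma\cE}(Q)\leq f_{\cA+\sigma\cE}(I)\qquad\Longrightarrow\qquad\kappa(Q)\leq C\sigma^{-\ell}.$$
In particular, global minimizers exist for these $\sigma$, and they all satisfy this bound.
\end{theorem}

In the spirit of Demmel \cite{Demmel}, we bound the condition number in terms of the distance to a thin set of degenerate inputs. Let $\Sigma$ be the set of tuples $\cA$ for which there is a $v\neq0$ such that the vectors $w(\cA)v$, $|w|\leq\ell$, do not span $\F^n$. Tuples are given the norm $\|\cA\|^2=\sum_k\|A_k\|^2$. The first lemma is a quantitative form of the singular value argument in \cite[Lemma 2.3]{TFLWC}.

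\begin{lemma}\label{distance}
For all $\cA$ and all invertible $Q$ we have $\kappa(Q)^{1/\ell}\dist(\cA,\Sigma)\leq\|Q^{-1}\cA Q\|$.
\end{lemma}

\begin{proof}
The norm and the set $\Sigma$ are invariant under unitary similarity, so we may assume that $Q$ is diagonal with entries $s_1\geq\cdots\geq s_n>0$. Put $\lambda=\kappa(Q)^{1/\ell}$. Since $0\in\Sigma$, we may also assume that $\lambda>1$. The $(i,j)$ entry of $Q^{-1}A_kQ$ is $(A_k)_{ij}s_j/s_i$. Let $\cA'$ be obtained from $\cA$ by deleting the entries with $s_j/s_i\geq\lambda$. Then $\lambda\|\cA-\cA'\|\leq\|Q^{-1}\cA Q\|$. For $|w|\leq\ell$, the vector $w(\cA')e_1$ is supported on indices $i$ with $s_i>s_1\lambda^{-\ell}=s_n$. Its last coordinate is thus zero, and $\cA'\in\Sigma$.
\end{proof}

With $2\lceil\log_Kn\rceil$ in place of $\ell$, the next lemma follows from the theorem of Klep and \v{S}penko \cite{KS} that words of this length in generic matrices span $\M(n,\F)$; see also \cite{JC}. A dimension count gives the smaller value that we need.

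\begin{lemma}\label{thin}
The set $\Sigma$ is contained in the zero set of a nonzero real polynomial.
\end{lemma}

\begin{proof}
Given $\cA\in\Sigma$ and a corresponding $v$, let $V_i$ be the span of $w(\cA)v$, $|w|\leq i$. Put $d_i=\dim V_i$, $d_{-1}=0$ and $a_i=d_i-d_{i-1}$. Then $d_0=1$, $d_\ell\leq n-1$, and $r_i=Ka_{i-1}-a_i\geq0$ for $i\geq1$.

The flags $V_0\subseteq\cdots\subseteq V_\ell$ with these dimensions form a variety of dimension $\sum_{i=0}^\ell a_i(n-d_i)$ over $\F$. For a fixed flag, the inclusions $A_kV_{i-1}\subseteq V_i$ impose $K\sum_{i=1}^\ell a_{i-1}(n-d_i)$ independent linear conditions. So the tuples that admit such a flag form a semialgebraic set of codimension at least $\Theta-(n-1)$, where
$$\Theta=\sum_{i=1}^\ell r_i(n-d_i).$$
There are finitely many sequences $(d_i)$, and a semialgebraic set of positive codimension lies in the zero set of a nonzero polynomial. It is therefore enough to prove that $\Theta\geq n$.

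Put $\rho_0=0$ and $\rho_i=r_1+\cdots+r_i=Kd_{i-1}+1-d_i$. If $\rho_{\ell-1}\leq1$, then $d_i\geq Kd_{i-1}$ for $1\leq i<\ell$, and
$$\Theta\geq\rho_\ell\geq K^\ell+2-n>n.$$
If $\rho_{\ell-1}\geq2$, then
$$\Theta\geq\rho_{\ell-1}(n-d_{\ell-1}-1)+\rho_\ell\geq2(n-d_{\ell-1}-1)+(2d_{\ell-1}+2-n)=n.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{ub}]
Let $q$ be the polynomial from Lemma \ref{thin}, and let $q_0$ be the lowest nonzero homogeneous part of $\cE\mapsto q(\cA+\cE)$. Almost every $\cE$ satisfies $q_0(\cE)\neq0$. Fix such an $\cE$, and a closed ball of radius $c>0$ around it on which $q_0$ has no zeros. On this ball $\sigma^{-\deg q_0}q(\cA+\sigma\,\cdot\,)$ converges uniformly to $q_0$ as $\sigma\to0$. Hence $\dist(\cA+\sigma\cE,\Sigma)\geq c\sigma$ for small $\sigma$.

If $f_{\cA+\sigma\cE}(Q)\leq f_{\cA+\sigma\cE}(I)$ and $\sigma\leq1$, then \eqref{gersh} bounds $\|Q^{-1}(\cA+\sigma\cE)Q\|$ independently of $Q$ and $\sigma$. Lemma \ref{distance} now gives $\kappa(Q)\leq C\sigma^{-\ell}$. The matrices of norm one in this sublevel set thus form a compact subset of $GL(n,\F)$. Since the functional is homogeneous of degree zero, its infimum is attained.
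\end{proof}

Let us compare the two theorems for $K\geq3$ and $n\geq9K^2/2$. As $3(1+K+\cdots+K^L)\leq\frac92K^L$, Theorem \ref{main} applies with $L=\lfloor\log_K(2n/9)\rfloor$. Since $\log_K9\leq2$, we have $\ell\leq L+3$. The exponent in either theorem can therefore be improved by at most $3$.

Theorem \ref{main} also rules out polynomial bounds that hold with some fixed probability. Given $K\geq3$ and any $C,\alpha>0$, choose $n$ so large that $L>\alpha$, and draw $\cE$ from any absolutely continuous distribution. By dominated convergence, the probability that some global minimizer of $f_{\cA_\tau+\sigma\cE}$ satisfies $\kappa_*(Q)\leq C(n/\sigma)^\alpha$ tends to zero with $\sigma$.

\section{Remarks on self-adjoint data}\label{sec5}

The matrices in $\cA_\tau$ are real symmetric, so one might suspect that the ill-conditioning comes from the lack of symmetry in the noise. It does not. Let $\mathbb{H}(n,\F)$ be the real vector space of self-adjoint matrices, with its own Lebesgue measure. We still minimize \eqref{functional} over all of $GL(n,\F)$.

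\begin{proposition}
Theorem \ref{main} holds for almost every $\cE\in\mathbb{H}(n,\F)^K$. So does Theorem \ref{ub}, provided that $\cA\in\mathbb{H}(n,\F)^K$.
\end{proposition}

\begin{proof}
The only property of $\cE$ used for Theorem \ref{main} is the independence of the vectors \eqref{indep}. The example that we gave for this is real symmetric, so the Gram determinant does not vanish identically on $\mathbb{H}(n,\F)^K$.

For Theorem \ref{ub}, replace $\Sigma$ by $\Sigma\cap\mathbb{H}(n,\F)^K$. In Lemma \ref{distance} we delete the transposed entries as well, which costs a factor $\sqrt2$. In Lemma \ref{thin} we take an orthonormal basis adapted to the flag. The linear conditions then say that certain entries strictly below the diagonal vanish, so they remain independent on self-adjoint tuples. The rest of the proof is unchanged.
\end{proof}

Here each matrix of $\cA_\tau+\sigma\cE$ has an orthonormal basis of eigenvectors. Nevertheless, every global minimizer has a column that makes an angle $O(\sigma^L)$ with the span of the other columns. For self-adjoint data, the restriction to unitary $Q$ made in \cite[Section 7]{TFLWC} thus excludes a degeneration that random noise does not prevent.

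\begin{thebibliography}{99}

\bibitem{AC} F.~Andersson and M.~Carlsson, ESPRIT for multidimensional general grids, \emph{SIAM J. Matrix Anal. Appl.} 39 (2018).

\bibitem{BKMS} J.~Banks, A.~Kulkarni, S.~Mukherjee and N.~Srivastava, Gaussian regularization of the pseudospectrum and Davies' conjecture, \emph{Comm. Pure Appl. Math.} 74 (2021); arXiv:1906.11819.

\bibitem{Davies} E.~B.~Davies, Approximate diagonalization, \emph{SIAM J. Matrix Anal. Appl.} 29 (2007), 1051--1064.

\bibitem{Demmel} J.~W.~Demmel, The probability that a numerical analysis problem is difficult, \emph{Math. Comp.} 50 (1988), 449--480.

\bibitem{FL} D.~Falkowski and C.-F.~Lidgren, Conjugating by singular operators: On the boundedness of similarity transforms near singular points, arXiv:2410.19161.

\bibitem{JSS} V.~Jain, A.~Sah and M.~Sawhney, On the real Davies' conjecture, arXiv:2005.08908.

\bibitem{JC} Y.~Jia and \'A.~Capel, A generic quantum Wielandt's inequality, with an appendix by G.~Aubrun and J.~Bai, arXiv:2301.08241.

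\bibitem{KS} I.~Klep and \v{S}.~\v{S}penko, Sweeping words and the length of a generic vector subspace of $M_n(F)$, \emph{J. Combin. Theory Ser. A} 143 (2016), 56--65.

\bibitem{Laszlo} L.~L\'aszl\'o, An attainable lower bound for the best normal approximation, \emph{SIAM J. Matrix Anal. Appl.} 15 (1994), 1035--1043.

\bibitem{LA} X.~Luciani and L.~Albera, Canonical polyadic decomposition based on joint eigenvalue decomposition, \emph{Chemom. Intell. Lab. Syst.} 132 (2014), 152--167.

\bibitem{RR} H.~Radjavi and P.~Rosenthal, \emph{Simultaneous Triangularization}, Springer, 2000.

\bibitem{Sun} J.-G.~Sun, On the variation of the spectrum of a normal matrix, \emph{Linear Algebra Appl.} 246 (1996), 215--223.

\bibitem{Topsoe} F.~Tops{\o}e, Bounds for entropy and divergence for distributions over a two-element set, \emph{J. Inequal. Pure Appl. Math.} 2 (2001), Article 25.

\bibitem{TCW} E.~Troedsson, M.~Carlsson and H.~Wendt, Optimization methods for joint eigendecomposition, arXiv:2502.07484.

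\bibitem{TFLWC} E.~Troedsson, D.~Falkowski, C.-F.~Lidgren, H.~Wendt and M.~Carlsson, On joint eigen-decomposition of matrices, arXiv:2409.10292.

\end{thebibliography}

\end{document}
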